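\documentclass[11pt,oneside]{article}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\LARGE\bf On the Limits of Stochastic Fictitious Play with\\ Turn-based Controllers and Non-isolated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
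\maketitle

\begin{center}\textbf{Abstract}\end{center}
The convergence proof for epoch-based stochastic fictitious play in stochastic games with turn-based controllers and zero-sum or identical-interest stage-payoffs relies on isolated equilibria. This paper shows that, without isolation, even convergence to the \emph{set} of equilibria can fail. The example has two players, three actions and ten states. It uses the logarithmic perturbation, with step sizes $(k+1)^{-2/3}$ for strategies and $(k+1)^{-1}$ for $Q$-functions. The long-run expected fraction of epochs spent within $\varepsilon$ of the equilibrium set tends to zero with $\varepsilon$. Two positive results, both for strongly connected and aperiodic transitions, delimit this failure. (i) It cannot occur under logit choice, because every finite game has finitely many logit equilibria at every positive temperature. (ii) If both step sizes equal $(k+1)^{-\kappa}$ with $1/2<\kappa<1$, the time-averaged distance to the equilibrium set vanishes for every admissible perturbation.

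\section{Introduction}

In a stochastic game \citep{Shapley53}, a learning player faces two unknowns: how the opponents act at the current state, and what the next state is worth. Several variants of fictitious play and best-response dynamics estimate both at once. They reach equilibrium when the whole game is zero-sum or the whole game is identical-interest \citep{Leslie20,SPO22,SZO22,Baudin22}.

\citet{Sayin22} allows the two payoff structures to be mixed across states, provided that one player controls the transitions at each state. Time is cut into epochs, and players keep separate beliefs for each number of stages left in the epoch. Theorem~1 of that paper asserts that these beliefs converge almost surely to a Nash distribution, i.e., an equilibrium in smoothed responses, of the finite-horizon game. The proof is a backward induction, and it needs the beliefs at each stage to converge to a \emph{point}. The text before the theorem invokes a sufficiently large temperature to make equilibria isolated, although the statement itself carries no such hypothesis.

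It is natural to regard isolation as a convenience. In a repeated identical-interest game with sufficiently smooth perturbations, stochastic fictitious play approaches the set of Nash distributions whether or not they are isolated \citep{Hofbauer02}. The guarantees of \citet{Baudin22} for stochastic games also concern a set of equilibria. One would therefore expect that the hypothesis can be dropped if convergence to a point is replaced by convergence to a set.

In this paper, I show that this improvement is false, and I identify two settings in which the hypothesis can be dropped. The two positive results assume strongly connected and aperiodic transitions.
\begin{itemize}
\item Under logit choice, isolation is automatic in every game and at every positive temperature (Proposition~\ref{prop:finite}). Hence the beliefs converge (Theorem~\ref{thm:logit}).
\item For any admissible perturbation and equal step sizes $(k+1)^{-\kappa}$, $1/2<\kappa<1$, the beliefs are close to the equilibrium set at all but a vanishing fraction of epochs (Theorem~\ref{thm:equal}).
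\item For the logarithmic perturbation and step sizes $(k+1)^{-2/3}$ and $(k+1)^{-1}$, there is an explicit game in which the beliefs are away from the equilibrium set at nearly all epochs (Theorem~\ref{thm:main}). This is the main result. In particular, Theorem~1 of \citet{Sayin22} needs an additional hypothesis.
\end{itemize}
Slowing down the $Q$-update is the usual way to stabilize learning in stochastic games. In the example, it destroys a guarantee that holds with equal step sizes.

The classical counterexample of \citet{Shapley64} rests on a stage-game in which learning cycles. The examples of \citet{Zinkevich05} rest on value iteration cycling as the horizon grows. Here the horizon is four, and learning in each auxiliary game would approach equilibrium if its payoffs were frozen. The failure is caused by sampling noise, which is amplified as it passes backward through the stages.

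Several ingredients have precedents. Logarithmic perturbations go back to \citet{Harsanyi73}. Slow drift along a curve of rest points is familiar for asymptotically autonomous equations \citep{Thieme94}, where one is free to choose the forcing term. In our setting the dynamics must generate its own forcing, and it does so through critical fluctuations of the kind studied by \citet{Dawson83}. For logit equilibria, \citet{McKelvey95} obtain finiteness generically, and \citet{Satpathy26} obtains finiteness at every sensitivity for a different, single-agent, logit fixed-point problem. Proposition~\ref{prop:finite} is a short application of a theorem of \citet{Ax71}.

Sections~\ref{sec:game} and~\ref{sec:play} describe the games and the dynamics. Section~\ref{sec:pos} proves the positive results, and Section~\ref{sec:neg} gives the counterexample. Sections~\ref{sec:disc} and~\ref{sec:conc} contain open questions and closing remarks.

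\section{Stochastic Games}\label{sec:game}

A stochastic game $\langle S,A,r,p,\gamma\rangle$ has a finite state set $S$, finite action sets $A^i$ with $A=\prod_iA^i$, stage-payoffs $r^i:S\times A\to\R$, transition probabilities $p(s'|s,a)$, and discount factors $\gamma^i\in[0,1)$.

\begin{assumption}\label{as:game}
At each state $s$, the transition probabilities depend on the action of only one player $i_s$. The stage-payoffs at $s$ form an identical-interest game or a two-player zero-sum game.
\end{assumption}

\begin{assumption}\label{as:graph}
The directed graph on $S$ with an edge $s\to s'$ whenever $\max_ap(s'|s,a)>0$ is strongly connected and aperiodic.\footnote{\citet{Sayin22} does not require aperiodicity, but some such condition is needed. Epoch $t$ ends after $t(t+1)/2$ stages, and this number is never $2$ modulo $3$. On a deterministic cycle of three states, one state is therefore never visited at the end of an epoch.}
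\end{assumption}

\subsection{Auxiliary Games and Nash Distributions}

Following \citet{Hofbauer02}, we call a perturbation $\eta^i$ \emph{admissible} if it is $C^2$ on the interior of $\Delta(A^i)$, its Hessian along the simplex is negative definite, and the norm of its gradient tends to infinity at the boundary. For a temperature $\tau>0$ and a payoff vector $q\in\R^{A^i}$, the smoothed response
\[
B^i(q)=\operatorname*{argmax}_{x}\ \{\ip{q}{x}+\tau\eta^i(x)\}
\]
is interior and is a $C^1$ function of $q$. Two standard examples are the entropy $-\sum_ax(a)\log x(a)$, which gives logit choice, and the \emph{logarithmic perturbation} $\sum_a\log x(a)$. A \emph{Nash distribution} of a strategic-form game is a profile in which every player uses the smoothed response to the others.

We index a stage by its \emph{level}, the number of stages that follow it.

\begin{definition}
Given state-dependent profiles $\pi_0,\dots,\pi_m$, set $Q_0^i=r^i$ and
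\[
v_l^i(s)=\Ex_{a\sim\pi_l(s)}[Q_l^i(s,a)],\qquad
Q_{l+1}^i(s,a)=r^i(s,a)+\gamma^i\sum_{s'}p(s'|s,a)v_l^i(s').
\]
The set $\cN_m$ of Nash distributions of the $(m+1)$-stage game consists of those $(\pi_0,\dots,\pi_m)$ for which each $\pi_l(s)$ is a Nash distribution of the auxiliary game $Q_l(s,\cdot)$.
\end{definition}

Under Assumption~\ref{as:game}, the payoffs of every auxiliary game have the form
\begin{equation}\label{eq:form}
r^i(s,a)+g^i(a^{i_s}).
\end{equation}
For $i\ne i_s$, the term $g^i$ does not affect Player $i$'s response, so we may replace it by $g^{i_s}$ or $-g^{i_s}$. As \citet{Sayin22} observes, this turns \eqref{eq:form} into an identical-interest or zero-sum game.

\section{Stochastic Fictitious Play}\label{sec:play}

\subsection{Repeated Games}

In repeated play, the common belief $\hat\pi^j$ about Player $j$ moves a fraction $\alpha_k$ of the way toward her latest action. That action is drawn from her smoothed response to the beliefs. A second step size $\beta_k$ will be used for $Q$-functions.

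\begin{assumption}\label{as:step}
The step sizes $\alpha_k,\beta_k\in[0,1]$ tend to zero, $\sum_k\alpha_k=\sum_k\beta_k=\infty$, and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

Write $b(\pi,Q)$ for the profile of smoothed responses to $\pi$ in the game $Q$. We use two known facts.
\begin{itemize}
\item[(F1)] If $Q$ has the form \eqref{eq:form}, then $\dot\pi=b(\pi,Q)-\pi$ has a Lyapunov function on interior profiles, continuous in $(\pi,Q)$, that decreases strictly except at Nash distributions. It is the negative perturbed potential in the identical-interest case, and the sum of the perturbed regrets in the zero-sum case \citep{Hofbauer02,Hofbauer05}.
\item[(F2)] Suppose that Assumption~\ref{as:step} holds and that the payoffs used in successive repetitions converge to such a game $Q$, possibly random. If the Lyapunov function takes finitely many values on the Nash distributions of $Q$, then almost surely the limit set of the beliefs is a connected set of Nash distributions of $Q$. This is \citet[Propositions 4.1 and 6.4, Theorem 5.7]{Benaim99}, applied on each sample path along which the weighted sum of the sampling errors converges.
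\end{itemize}

\subsection{Stochastic Games}

The dynamics of \citet{Sayin22} runs in epochs $t=1,2,\dots$. Epoch $t$ has $t$ stages, of levels $t-1,\dots,0$. For each level $m$ and state $s$, the players store strategy beliefs $\hat\pi_m(s)$, payoff beliefs $\hat Q_m(s,\cdot)$, and values $\hat v_m(s)$. When $s$ is visited at level $m$ after $k$ earlier such visits, they proceed as follows.
\begin{enumerate}
\item They compute $b=b(\hat\pi_m(s),\hat Q_m(s,\cdot))$ and independently draw $a^i\sim b^i$.
\item They set $\hat\pi^j_m(s)\gets\hat\pi^j_m(s)+\alpha_k(a^j-\hat\pi^j_m(s))$, viewing $a^j$ as a vertex of the simplex.
\item They set $\hat v^i_m(s)$ to the expectation of $\hat Q^i_m(s,\cdot)$ under $(b^i,\hat\pi_m^{-i}(s))$.
\item If $m\ge1$, they set
$\hat Q^i_m(s,\cdot)\gets(1-\beta_k)\hat Q^i_m(s,\cdot)+\beta_k\big(r^i(s,\cdot)+\gamma^i\sum_{s'}p(s'|s,\cdot)\hat v^i_{m-1}(s')\big)$.
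\end{enumerate}
Initially the strategy beliefs are uniform and $\hat Q_m=r$. The original description leaves the initial values $\hat v_m$ unspecified. We compute them from the initial beliefs by the formula in step~3. Let
\[
d_m(t)=\text{the Euclidean distance from $(\hat\pi_0,\dots,\hat\pi_m)$ to $\cN_m$ at the start of epoch $t$},
\]
where levels not yet reached hold their initial beliefs.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Let $\cF_t$ be the history before epoch $t$. For a fixed level and state, let $I_t$ indicate a visit in epoch $t$, and let $N_t=\sum_{i<t}I_i$.

All payoff beliefs are bounded by $\max_i\|r^i\|_\infty/(1-\gamma^i)$, so all action probabilities are bounded below. Under Assumption~\ref{as:graph}, any two states are joined by a path of one common length. Hence there is $p_0>0$ such that, for all large $t$,
\begin{equation}\label{eq:visit}
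\Prob(I_t=1\mid\cF_t)\ge p_0,\qquad N_t+1\le t,\qquad \Prob(N_t<p_0t/2)\le Ce^{-ct}.
\end{equation}
The last bound follows from the first by Azuma's inequality.

\section{Convergence Results}\label{sec:pos}

\subsection{Logit Choice}

We use the following case of \citet[Theorem 3]{Ax71}. Let $y_1,\dots,y_d$, $d\ge1$, be germs of holomorphic functions of one variable, with no nontrivial rational linear combination constant. Then $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

\begin{proposition}\label{prop:finite}
Under logit choice, every finite strategic-form game has finitely many Nash distributions at every $\tau>0$.
\end{proposition}

\begin{proof}
Let $U^i$ be the payoffs. Fix a reference action $a_0^i$ for each player, and use the coordinates $y^i_a=\log(\pi^i(a)/\pi^i(a^i_0))$. Then $\pi$ is a rational function of the numbers $e^{y^i_a}$, and the Nash distributions are the solutions of
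\begin{equation}\label{eq:logit}
\tau y^i_a=U^i(a,\pi^{-i})-U^i(a^i_0,\pi^{-i}).
\end{equation}
They form a compact real-analytic set. If this set is infinite, it has a non-isolated point. By the curve selection lemma \citep{Loj65}, it then contains a nonconstant analytic arc.

Regard the coordinates along the arc as holomorphic germs. Among them, choose a maximal family $y_1,\dots,y_d$ that is linearly independent over $\mathbb Q$ modulo constants. Then $d\ge1$. Every coordinate is a constant plus a rational combination of this family. Hence every $e^{y_a^i}$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_d})$, and so is every $\pi^i(a)$. The right-hand side of \eqref{eq:logit} is a polynomial in $\pi$, so $y_1,\dots,y_d$ are algebraic over the same field. The transcendence degree in Ax's theorem is therefore at most $d$, a contradiction.
\end{proof}

This supplies the isolation that the induction of \citet{Sayin22} requires.

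\begin{theorem}\label{thm:logit}
Suppose that Assumptions~\ref{as:game}--\ref{as:step} hold and that the players use logit choice with any $\tau>0$. For every $m$, almost surely, $(\hat\pi_0,\dots,\hat\pi_m)$ converges to a point of $\cN_m$, and $(\hat Q_0,\dots,\hat Q_m)$ converges to the associated $Q$-functions.
\end{theorem}

\begin{proof}
By \eqref{eq:visit}, every state is visited infinitely often at every level. Suppose that $\hat Q_l$ converges to some $Q_l$ of the form \eqref{eq:form}, as it does for $l=0$. By (F2) and Proposition~\ref{prop:finite}, each $\hat\pi_l(s)$ converges to a Nash distribution $\pi_l(s)$ of $Q_l(s,\cdot)$. Hence $\hat v_l\to v_l$. Since $\sum_k\beta_k=\infty$, step~4 gives $\hat Q_{l+1}\to Q_{l+1}$.
\end{proof}

\subsection{Equal Step Sizes}

The next proof uses invariant measures, in the manner of \citet{BS00}.

\begin{theorem}\label{thm:equal}
Suppose that Assumptions~\ref{as:game} and~\ref{as:graph} hold, the perturbations are admissible, and $\alpha_k=\beta_k=(k+1)^{-\kappa}$ with $1/2<\kappa<1$. Then $\frac1T\sum_{t\le T}d_m(t)\to0$ almost surely, for every $m$.
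\end{theorem}

\begin{proof}
Place epoch $t$ at time $\sum_{i<t}i^{-\kappa}$. Interpolate $(\hat\pi_l,\hat Q_l)_{l\le m}$ linearly, and extend the path constantly to negative times. By \eqref{eq:visit}, the following statements hold almost surely. The path is bounded and Lipschitz. For each level and state, the rate $\Prob(I_t=1|\cF_t)(t/(N_t+1))^\kappa$ eventually lies in a fixed interval $[c,C]$. The martingale parts of the updates converge, since their variances are summable. Finally, $\hat v_l=V(\hat\pi_l,\hat Q_l)+o(1)$, where $V^i(\pi,Q)$ is the expectation of $Q^i$ under $(b^i(\pi,Q),\pi^{-i})$.

The forward time shifts of the path are thus precompact for locally uniform convergence on $\R$. Taking weak-$*$ limits of the rates shows that every limit of shifts tending to infinity solves, with $Q_0=r$,
\begin{align*}
\dot\pi_l(s)&=\rho_{l,s}\big(b(\pi_l(s),Q_l(s))-\pi_l(s)\big),\\
\dot Q^i_l(s)&=\rho_{l,s}\Big(r^i(s)+\gamma^i\sum_{s'}p(s'|s,\cdot)V^i(\pi_{l-1}(s'),Q_{l-1}(s'))-Q^i_l(s)\Big)\qquad(l\ge1)
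\end{align*}
for some measurable functions $\rho_{l,s}:\R\to[c,C]$. Along such a limit, all probabilities are bounded below.

Consider the uniform distribution on the shifts by times in $[0,M]$. Each weak limit of these distributions as $M\to\infty$ is a shift-invariant law on such solutions. Under this law, suppose that $Q_l$ is almost surely constant in time and of the form \eqref{eq:form}, as it is for $l=0$. The Lyapunov function in (F1), evaluated along $\pi_l(s)$, is bounded, monotone and stationary, so it is constant. Hence $\pi_l(s)$ rests at a Nash distribution. The target in the equation for $Q_{l+1}$ is then constant, and the only solution bounded on all of $\R$ equals that target.

By induction, every limiting law is concentrated on paths that rest in $\cN_m$. Therefore $\sum_{t\le T}t^{-\kappa}d_m(t)=o(T^{1-\kappa})$. The claim follows from $t^{-\kappa}\ge T^{-\kappa}$.
\end{proof}

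\section{Non-convergence Result}\label{sec:neg}

Consider the two-player game in Table~\ref{tab:game}, with a common discount factor $\gamma$. Player 1 chooses $a\in\{-1,0,1\}$, and Player 2 chooses $a'\in\{-1,0,1\}$. The game satisfies Assumptions~\ref{as:game} and~\ref{as:graph}.

\begin{table}[ht]
\centering
\caption{The ten-state game. Payoffs are in units of $\tau$.}\label{tab:game}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcl}
\hline
State & Stage-payoffs & Controller & Next state\\
\hline
$\sE$ & $0$ to both & 2 & $\sC$ with probability $(2+a')/4$, else $\sO$\\
$\sC$ & $3-10\cdot\mathbf 1\{a=a'\}$ to both & 1 & $\sS_a$\\
$\sO$ & $0$ to both & either & $\sS_0$\\
$\sS_j$, $j\in\{-1,0,1\}$ & $\frac92aa'$ to both & 2 & $\sZ_{kl}$ with probability $(1+ka')(1+lj)/4$\\
$\sZ_{kl}$, $k,l\in\{\pm1\}$ & $(k,l)$ & either & uniform on all ten states\\
\hline
\end{tabular}
\end{table}

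\begin{theorem}\label{thm:main}
Fix any $\gamma\in(0,1)$ and $\tau>0$. In the game of Table~\ref{tab:game}, let both players use the logarithmic perturbation and the step sizes $\alpha_k=(k+1)^{-2/3}$ and $\beta_k=(k+1)^{-1}$. Then
\begin{equation}\label{eq:main}
\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t\le T}\Prob\big(d_3(t)\le\varepsilon\big)=0.
\end{equation}
In particular, $\limsup_{t\to\infty}d_3(t)>0$ almost surely.\footnote{The result persists if perturbations must be finite on the closed simplex. All responses, in the dynamics and in equilibrium, have probabilities above a fixed positive constant. Below that constant, replace $\log$ by a smooth strictly concave continuation that is finite at $0$ with infinite slope. This changes neither the dynamics nor $\cN_3$.}
\end{theorem}

The idea is as follows. Each $\sS_j$ carries a coordination game at its critical temperature, where the beliefs fluctuate on the scale $t^{-1/6}$. These fluctuations perturb Player 1's payoffs at $\sC$, where there is a closed curve of equilibria. The perturbation vanishes, but its direction keeps changing, and it moves the beliefs along the curve. Player 2's value varies along that curve. At $\sE$, she responds to the historical average of this value, which differs from its current level.

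By scaling, we take $\tau=1$. We follow only $\sE$ at level 3, $\sC$ and $\sO$ at level 2, the $\sS_j$ at level 1, and the $\sZ_{kl}$ at level 0. Their updates read no other stored quantities. We therefore drop the level from the notation and use subscripts for epochs. A \emph{visit} always means a visit at the indicated level.

Let $\Pi\subset\R^3$ be the plane of vectors whose coordinates sum to zero, let $P$ be the orthogonal projection onto $\Pi$, and let $e=(-1,0,1)\in\Pi$. Gradients are taken along the simplices. The smoothed response is
\begin{equation}\label{eq:resp}
B(q)(a)=\frac1{\lambda-q(a)},
\end{equation}
where $\lambda>\max_aq(a)$ is chosen so that the probabilities sum to one.

\subsection{The Critical Coordination Games}

Let $f(\mu)$ be the mean of the response at $\sS_j$ when the belief about the opponent has mean $\mu\in[-1,1]$. The function $f$ is odd. It is nondecreasing, because $B$ is the gradient of a convex function.

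Put $\theta=9\mu/2$. From \eqref{eq:resp}, we obtain $\lambda=3+\theta f$ and $f=2\theta/(\lambda^2-\theta^2)=\theta(\lambda-1)/\lambda^2$. Hence $3\le\lambda\le15/2$. For $\mu\ne0$, this gives $f(\mu)/\mu\in[1/2,1]$ and
\begin{equation}\label{eq:cubic}
c\mu^2\ \le\ 1-\frac{f(\mu)}{\mu}=\frac{(2\lambda-3)(\lambda-3)}{2\lambda^2}\ \le\ C\mu^2 .
\end{equation}
Thus $|f(\mu)|<|\mu|$ for $\mu\neq0$, and the uniform profile is the only Nash distribution.

The stored values at $\sZ_{kl}$ always equal $(k,l)$. After the first visit to $\sS_j$, the payoff beliefs there are exactly $\frac92aa'+\gamma a'$ for Player 1 and $\frac92aa'+\gamma j$ for Player 2. The added terms affect neither response.

Let $\mu_t$ and $\nu_t$ be the means of the beliefs about Players 1 and 2 at $\sS_j$. Suppressing $j$ where possible, define
\[
u_t=\tfrac12(\mu_t+\nu_t),\qquad w_t=\tfrac12(\mu_t-\nu_t),\qquad R_t=\mu_t^2+\nu_t^2,\qquad\bar\alpha_t=\alpha_{N_t(\sS_j)}.
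\]
Step~3 of the dynamics gives
\begin{equation}\label{eq:vS}
\hat v^1_t(\sS_j)=\gamma u_t+O(|w_t|+R_t+\bar\alpha_t),\qquad
\hat v^2_t(\sS_j)=\gamma j+O(R_t+\bar\alpha_t).
\end{equation}

\begin{lemma}\label{lem:source}
We have $R_t\to0$ almost surely, $\Ex R_t=O(t^{-1/3})$, and $\Ex w_t^2=O(t^{-2/3})$. Moreover, the variables $T^{1/3}\max_{T\le t\le2T}R_t$ are tight.
\end{lemma}

\begin{proof}
The first claim follows from (F2). Conditionally on $\cF_t$ and a visit, the expected increment of $R_t$ is at most
\begin{align}
2\bar\alpha_t\big(\mu_tf(\nu_t)+\nu_tf(\mu_t)-R_t\big)+8\bar\alpha_t^2
&\le\bar\alpha_t\big(f(\mu_t)^2+f(\nu_t)^2-R_t\big)+8\bar\alpha_t^2\notag\\
&\le-c\bar\alpha_tR_t^2+8\bar\alpha_t^2,\label{eq:Rdrift}
\end{align}
where the last step uses \eqref{eq:cubic}. By \eqref{eq:visit}, $\bar\alpha_t\ge t^{-2/3}$ and $\Ex\bar\alpha_t^2\le Ct^{-4/3}$. Jensen's inequality and the arithmetic--geometric mean inequality yield
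\[
\Ex R_{t+1}\le\Ex R_t-ct^{-2/3}(\Ex R_t)^2+Ct^{-4/3}\le(1-1/t)\Ex R_t+C't^{-4/3}.
\]
Multiplying by $t$ and summing gives $\Ex R_t=O(t^{-1/3})$.

Since $f$ is nondecreasing, $w_t(f(\nu_t)-f(\mu_t))\le0$. Hence $\Ex w_{t+1}^2\le(1-ct^{-2/3})\Ex w_t^2+Ct^{-4/3}$, and the bound on $\Ex w_t^2$ follows by induction.

Finally, \eqref{eq:Rdrift} shows that $R_t+8(2T-t)\bar\alpha_T^2$ is a nonnegative supermartingale for $T\le t\le2T$. Its initial mean is $O(T^{-1/3})$, so the maximal inequality gives tightness.
\end{proof}

\subsection{The Curve of Equilibria}

Let $z_t=(x_t,y_t)$ be the beliefs about Players 1 and 2 at $\sC$. Up to an additive constant, Player 1's payoff belief there is the stage-payoff plus $g_t(a)$, where $g_t\in\Pi$. Since $\beta_k=1/(k+1)$,
\begin{equation}\label{eq:g}
N_t(\sC)\,g_t=\gamma\sum_{i<t}I_i(\sC)\,P\big(\hat v^1_i(\sS_j)\big)_j .
\end{equation}
By \eqref{eq:vS} and Lemma~\ref{lem:source}, $g_t\to0$ almost surely. At a visit with step size $\alpha$, the beliefs move by $\alpha(F(z_t,g_t)+\xi_t)$. Here $\xi_t$ is the bounded, conditionally centered sampling error, and
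\[
F(z,g)=\big(B(g-10y)-x,\ B(-10x)-y\big).
\]
Define
\[
D(z)=\sum_a\big(10x(a)y(a)-1-\log(10x(a)y(a))\big)\ge0,\qquad\Phi(z,g)=\ip gx-D(z),
\]
and let $\cK=\{z:10x(a)y(a)=1\text{ for all }a\}$ be the zero set of $D$.

The set $\cK$ is a graph over $\Gamma=\{x:\sum_a1/x(a)=10\}$. The function $\sum_a1/x(a)$ has a positive definite Hessian, has minimum $9$ on the simplex, and blows up at the boundary. Thus $\Gamma$ is a smooth closed convex curve with positive curvature.

For $G\in\Pi\setminus\{0\}$, the function $\ip G\cdot$ therefore has exactly two critical points on $\Gamma$: its maximizer $x_+(G)$ and its minimizer $x_-(G)$. Both depend smoothly on $G$, and their derivatives have kernel $\R G$ and image $G^\perp\cap\Pi$. Consequently, for $X\in\Pi$,
\begin{equation}\label{eq:gauss}
\ip e{\mathrm dx_\pm(G)(X-G)}=0\quad\Longleftrightarrow\quad\det(G,X)=0\ \text{ or }\ \det(e,G)=0,
\end{equation}
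where determinants are taken in the plane $\Pi$.

\begin{lemma}\label{lem:geom}
The Nash distributions of the stage-game at $\sC$ are the points of $\cK$ and the uniform profile $z^\circ\notin\cK$. For $z$ in some compact neighborhood $\mathcal U$ of $\cK$ and for $|g|\le1$,
\begin{gather}
\ip{\nabla\Phi}{F}\ge c|\nabla\Phi|^2,\qquad\ip{\nabla D}{F}\le-cD+C|g|^2,\label{eq:ascent}\\
|\nabla\Phi(z,g)|\ge|\ip g{\vartheta(z)}|.\label{eq:tangent}
\end{gather}
Here $\vartheta(z)\in\Pi$ is continuous up to sign, and is a nonzero tangent vector to $\Gamma$ at $x$ when $z\in\cK$.
\end{lemma}

\begin{proof}
By \eqref{eq:resp}, the equilibrium conditions are
\[
\lambda x(a)=1-10x(a)y(a)=\lambda'y(a)\qquad\text{for all }a.
\]
Summing over $a$ gives $\lambda=\lambda'$. The case $\lambda=0$ gives exactly $\cK$. Otherwise $x=y$, and every $x(a)$ is the unique positive root of $10x^2+\lambda x=1$. This gives $z^\circ$.

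With $x'=B(g-10y)$, we have $\nabla_x\Phi=P(1/x-1/x')$, where reciprocals are taken coordinatewise. Hence $\ip{\nabla_x\Phi}{x'-x}\ge|x'-x|^2$, while $|\nabla_x\Phi|\le C|x'-x|$ on $\mathcal U$. The same holds for $y$. This proves the first inequality in \eqref{eq:ascent}.

The map $z\mapsto(x(a)y(a))_a$ has rank three on $\cK$. Indeed, suppose that a nonzero vector $\omega$ annihilates the image of its derivative. Then $\omega(a)x(a)$ and $\omega(a)y(a)$ are both independent of $a$, so $x=y$. This is impossible on $\cK$.

It follows that $|\nabla D|^2\ge cD$ near $\cK$. Combine this with the first inequality at $g=0$ and with $|F(z,g)-F(z,0)|\le C|g|$ to obtain the second inequality. Finally, the derivative of the same map has a one-dimensional kernel near $\cK$. This kernel is orthogonal to $\nabla D$, and is tangent to $\cK$ on $\cK$. Let $\vartheta(z)$ be the $x$-component of a unit vector in it. Then \eqref{eq:tangent} follows.
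\end{proof}

Next we exclude convergence to $z^\circ$. This is a statement of the type proved by \citet{Pemantle90}. We give a direct proof because the payoffs are moving.

\begin{lemma}\label{lem:escape}
Almost surely, the distance from $z_t$ to $\cK$ tends to zero.
\end{lemma}

\begin{proof}
The Lyapunov function $D$ takes two values on the Nash distributions. By (F2), it suffices to show that $\{z_t\to z^\circ\}$ is a null event. In this proof we index by visits $k$, and condition on the history just before the actions at visit $k$. That history determines $g_{k+1}$. By \eqref{eq:g}, $|g_{k+1}-g_k|=o(1/k)=o(\alpha_k^{3/2})$ almost surely.

The derivative of $F(\cdot,0)$ at $z^\circ$ is
\[
\Lambda(\zeta^x,\zeta^y)=\big(-\zeta^x-\tfrac{10}9\zeta^y,\ -\zeta^y-\tfrac{10}9\zeta^x\big).
\]
It is invertible. Hence there is a Lipschitz function $z^*(g)$ with $z^*(0)=z^\circ$ and $F(z^*(g),g)=0$ for small $g$. Put
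\[
\zeta_k=z_k-z^*(g_k),\qquad\Psi(\zeta)=2|\zeta^x-\zeta^y|^2-|\zeta^x+\zeta^y|^2,\qquad W_k=\Psi(\zeta_k)/\alpha_k .
\]
A direct computation gives $\ip{\nabla\Psi(\zeta)}{\Lambda\zeta}\ge\frac89|\zeta|^2$.

On $\{z_k\to z^\circ\}$, we have
\[
\zeta_{k+1}=\zeta_k+\alpha_k\Lambda\zeta_k+\alpha_k\xi_k+o\big(\alpha_k|\zeta_k|+\alpha_k^{3/2}\big),
\]
with a predictable remainder. The players randomize independently, so the conditional mean of $\Psi(\xi_k)$ equals that of $|\xi_k|^2$, which tends to $4/3$. Also $1/\alpha_{k+1}-1/\alpha_k\to0$. Eventually, therefore, the increment of $W_k$ has conditional mean at least $c(|\zeta_k|^2+\alpha_k)$ and conditional variance at most $C(|\zeta_k|^2+\alpha_k)$.

Let $\Sigma_k=\sum_{i<k}(|\zeta_i|^2+\alpha_i)$, which diverges. By the strong law for martingales, the martingale part of $W_k$ is $o(\Sigma_k)$ almost surely on this event. Hence $W_k\ge c\Sigma_k$ eventually. Since $W_k\le C|\zeta_k|^2/\alpha_k$, we get $\Sigma_{k+1}\ge(1+c\alpha_k)\Sigma_k$. Thus $\Sigma_k$ grows faster than every polynomial, which contradicts $\Sigma_k=O(k)$.
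\end{proof}

We can now describe the play at $\sE$. Define the historical average $H_t$ by
\begin{equation}\label{eq:H}
N_t(\sE)\,H_t=\sum_{i<t}I_i(\sE)\,\ip e{x_i}.
\end{equation}
By \eqref{eq:vS}, Player 2's payoff belief at $\sC$ converges to the stage-payoff plus $\gamma^2a$. The expected stage-payoff is zero on $\cK$. Thus $\hat v_t^2(\sC)=\gamma^2\ip e{x_t}+o(1)$ by Lemma~\ref{lem:escape}. Also $\hat v_t^2(\sO)\to0$.

Her response at $\sE$ is therefore $B(\gamma^3H_te/4)+o(1)$. This response changes by $O(\beta_k)=o(\alpha_k)$ per visit. The difference $\chi_k$ between the belief about her and her response thus obeys $\chi_{k+1}=(1-\alpha_k)\chi_k+\alpha_k(\xi'_k+o(1))$, with bounded martingale differences $\xi_k'$. It follows that $\chi_k\to0$, and hence
\begin{equation}\label{eq:entry}
\hat\pi^2_t(\sE)-B(\gamma^3H_te/4)\to0\qquad\text{almost surely.}
\end{equation}
On the other hand, backward induction shows that every element of $\cN_3$ prescribes at $\sC$ either $z^\circ$ or a point $(x,y)\in\cK$. In the second case it prescribes
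\begin{equation}\label{eq:entryeq}
\pi^2(\sE)=B(\gamma^3\ip ex\,e/4).
\end{equation}
It remains to show that $H_t$ and $\ip e{x_t}$ are rarely close.

\subsection{The Scaling Limit}

Fix a window of epochs $[T,2T]$, and put $\delta=T^{-1/6}$. For $\sigma\in[1,2]$ and $t=\lfloor\sigma T\rfloor$, define
\[
X^T(\sigma)=\frac{\gamma^2}{\delta}P(u_t(j))_j,\qquad G^T(\sigma)=\frac{g_t}\delta,\qquad H^T(\sigma)=H_t,\qquad n^T_s(\sigma)=\frac{N_t(s)}T\quad(s\in\{\sC,\sE\}).
\]

\begin{lemma}\label{lem:limit}
Every sequence $T\to\infty$ has a subsequence along which these processes converge jointly in law to continuous processes $(X,G,H,n_\sC,n_\sE)$. Almost surely, all of them except $X$ are Lipschitz, $n_s>0$, and for almost every $\sigma$,
\begin{gather}
p_0\le n_s'\le1,\qquad G'=\frac{n_\sC'}{n_\sC}(X-G),\label{eq:limit}\\
\det(e,G)\ne0,\qquad\det(G,X)\ne0.\label{eq:nondeg}
\end{gather}
\end{lemma}

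\begin{proof}
By \eqref{eq:visit}, we may condition on the $\cF_T$-measurable event that all relevant counts at epoch $T$ are at least $p_0T/2$. All steps $\alpha$ in the window are then of order $T^{-2/3}$.

Decompose $u_t(j)/\delta$ into its value at $T$, a predictable part and a martingale. The value at $T$ is tight by Lemma~\ref{lem:source}. By \eqref{eq:cubic}, each predictable increment is $O(T^{-2/3}R_t^{3/2}/\delta)$. By Lemma~\ref{lem:source}, this is at most $1/T$ times a tight variable, uniformly in the window.

The martingale increments are $O(T^{-1/2})$, and their conditional variances lie between $c/T$ and $C/T$. The martingales for different $j$ are orthogonal, since at most one $\sS_j$ is visited in an epoch. By the standard tightness and stability results for martingales with vanishing jumps \citep[Chapters VI and IX]{JS03}, they are tight jointly with their predictable brackets. Every limit is a continuous martingale with the limiting bracket, in the filtration generated by all the limit processes. Hence $X$ is a continuous semimartingale whose quadratic variation satisfies
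\begin{equation}\label{eq:bracket}
\mathrm d[\ip\omega X]\ge c|\omega|^2\,\mathrm d\sigma\qquad\text{for all }\omega\in\Pi.
\end{equation}

The processes $n^T_s$ and $H^T$ are bounded and have increments $O(1/T)$ per epoch. The bounds on $n_s$ and $n_s'$ follow from \eqref{eq:visit}. By \eqref{eq:vS}, \eqref{eq:g} and Lemma~\ref{lem:source}, $\Ex|N_T(\sC)g_T|=O(T^{5/6})=O(T\delta)$, so $G^T(1)$ is tight. The error terms in \eqref{eq:vS} sum over the window to $O(T^{2/3})=o(T\delta)$ in expectation. Passing to the limit in \eqref{eq:g} now gives
\[
n_\sC(\sigma)G(\sigma)=n_\sC(1)G(1)+\int_1^\sigma X\,\mathrm dn_\sC,
\]
which proves \eqref{eq:limit}.

Every continuous semimartingale $Y$ satisfies $\int\mathbf 1\{Y=0\}\,\mathrm d[Y]=0$, by the occupation times formula \citep[Corollary VI.1.6]{RY99}. With \eqref{eq:bracket}, this shows that $\det(e,X)\ne0$ almost everywhere. The Lipschitz function $\det(e,n_\sC G)$ has derivative $n_\sC'\det(e,X)$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so that set is null. In particular, $G\ne0$ almost everywhere. Finally, $Y=\det(G,X)$ is a continuous semimartingale with $\mathrm d[Y]\ge c|G|^2\,\mathrm d\sigma$, so its zero set is also null.
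\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By dyadic decomposition, it suffices to prove \eqref{eq:main} for averages over $T\le t<2T$. If that statement failed, there would be sequences $T\to\infty$ and $\varepsilon_T\to0$ with
\begin{equation}\label{eq:contra}
\liminf_T\ \frac1T\sum_{T\le t<2T}\Prob\big(d_3(t)\le\varepsilon_T\big)>0.
\end{equation}

\paragraph{Step 1: Reduction to one sample path.}
Let $L=\lceil T^{7/8}\rceil$. The following estimates hold in probability, uniformly over the window.
\begin{itemize}
\item[(a)] The distance from $z_t$ to $\cK$ and the difference in \eqref{eq:entry} tend to zero.
\item[(b)] We have $N_T(\sC)\ge p_0T/2$, and any $L$ consecutive epochs contain at least $p_0L/2$ visits to $\sC$.
\item[(c)] Over any stretch of at most $2L$ epochs, the sums of $\alpha\ip{\nabla D}{\xi}$ and of $\alpha\ip{\nabla\Phi}{\xi}$ over the visits with $z_t\in\mathcal U$ are $o(\delta)$.
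\end{itemize}
Statement (a) follows from Lemma~\ref{lem:escape} and \eqref{eq:entry}. Statements (b) and (c) follow from Azuma's inequality and a union bound. For (c), the bounds on the squared increments sum to $O(LT^{-4/3})=O(T^{-11/24})$. A given sum therefore exceeds $T^{-1/5}=o(\delta)$ in absolute value with probability at most $2\exp(-cT^{7/120})$.

Pass to a subsequence along which the processes of Lemma~\ref{lem:limit} and the tight maxima of Lemma~\ref{lem:source} converge jointly in law. By Skorokhod's theorem, we can realize one copy of the dynamics for each $T$ on a common space so that this convergence is almost sure. It is uniform because the limits are continuous. After thinning the sequence, (a)--(c) also hold almost surely.

Fix such a sample point. Constants may now depend on it. Throughout the window, \eqref{eq:vS} and \eqref{eq:g} give
\begin{equation}\label{eq:slow}
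|g_t|=O(\delta),\qquad|g_{t+1}-g_t|=O(\delta/T).
\end{equation}
Below, $\sum'$ denotes a sum over the visits to $\sC$ in epochs $t\le i<t'$, where $t\le t'\le t+2L$, and $\alpha$ denotes the step size at the visit. We always have $\sum'\alpha^2=o(\delta)$. If $t'-t\ge L$, then (b) gives $\sum'\alpha\ge cT^{5/24}$.

\paragraph{Step 2: The beliefs stay very close to the curve.}
Taylor's formula, \eqref{eq:ascent} and (c) give
\begin{equation}\label{eq:Dsum}
D(z_{t'})-D(z_t)\le\sideset{}{'}\sum\alpha\big(-cD(z_i)+C\delta^2\big)+o(\delta).
\end{equation}
The function $D$ is bounded on $\mathcal U$, and $\delta^2=o(T^{-5/24})$. Hence, for a suitable constant $C_1$, any $L$ consecutive epochs include one with $D(z_i)\le C_1T^{-5/24}$.

Given an epoch in $[T+L,2T]$, apply \eqref{eq:Dsum} starting from the most recent epoch of this kind. All summands after that starting epoch are negative. Since $T^{-5/24}=o(\delta)$, we obtain $D(z_t)=o(\delta)$ uniformly on $[T+L,2T]$.

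\paragraph{Step 3: The beliefs follow the direction of $G$.}
Put $\phi_t=\ip{G(t/T)}{x_t}$. By Step~2, $\Phi(z_t,g_t)/\delta=\phi_t+o(1)$. Taylor's formula, \eqref{eq:ascent}, \eqref{eq:slow} and (c) give, for $t\ge T+L$,
\begin{equation}\label{eq:mono}
\phi_{t'}-\phi_t\ge\frac c\delta\sideset{}{'}\sum\alpha\,|\nabla\Phi(z_i,g_i)|^2-o(1).
\end{equation}

Let $J\subset(1,2)$ be a compact interval on which $G\ne0$. Divide the epochs with $t/T\in J$ into blocks of length $L$, ignoring an incomplete last block. Since $\phi$ is bounded, \eqref{eq:mono} lets us mark one epoch in each block at which
\[
|\nabla\Phi|^2\le C\delta T^{-5/24}=o(\delta^2).
\]
By \eqref{eq:tangent}, (a) and compactness, at a marked epoch $x_t$ is within $o(1)$ of $x_+(G(t/T))$ or of $x_-(G(t/T))$. Label the mark $+$ or $-$ accordingly.

The gap between the maximum and the minimum of $\ip{G(\sigma)}\cdot$ on $\Gamma$ is bounded below for $\sigma\in J$. Consecutive marks are at most $2L$ epochs apart, and $G$ changes by $o(1)$ between them. By \eqref{eq:mono}, a $+$ mark is therefore never followed by a $-$ mark. Between two consecutive marks of the same sign, \eqref{eq:mono} keeps $\phi_t$ within $o(1)$ of the corresponding extreme value. So $x_t$ stays within $o(1)$ of the corresponding extreme point.

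There is thus at most one switch in $J$. Given any subsequence of $T$, pass to a further one along which the rescaled switching time converges. If there is no switch, use an endpoint of $J$. Then $x_{\lfloor\sigma T\rfloor}$ converges to a function $\bar x(\sigma)$, equal to $x_-(G(\sigma))$ before the limiting switch and to $x_+(G(\sigma))$ after it. The convergence is locally uniform away from the switch and the endpoints of $J$.

\paragraph{Step 4: The average misses the current value.}
Let $h=\ip e{\bar x}$, a piecewise Lipschitz function on $J$. Passing to the limit in \eqref{eq:H} gives
\[
H'=\frac{n'_\sE}{n_\sE}(h-H)\qquad\text{almost everywhere on }J.
\]
At almost every point of $\{h=H\}$, we have both $H'=0$ and $(h-H)'=0$, and hence $h'=0$. However, \eqref{eq:gauss}, \eqref{eq:limit} and \eqref{eq:nondeg} show that
\[
h'=\frac{n'_\sC}{n_\sC}\ip e{\mathrm dx_\pm(G)(X-G)}\ne0\qquad\text{almost everywhere on }J.
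\]
Therefore $\{h=H\}$ is a null set.

Suppose that $d_3(t)\le\varepsilon_T$. By (a), for large $T$ the nearest element of $\cN_3$ prescribes a point of $\cK$ at $\sC$. The map $\theta\mapsto B(\theta e)$ is continuous and injective. Comparing \eqref{eq:entry} with \eqref{eq:entryeq} therefore gives $H_t-\ip e{x_t}=o(1)$, uniformly over such epochs.

Since $\{h=H\}$ is null, the measure of $\{\sigma\in J:d_3(\lfloor\sigma T\rfloor)\le\varepsilon_T\}$ tends to zero. The subsequence in Step~3 was arbitrary, so this holds along the whole sequence fixed in Step~1. Because $G$ is continuous and nonzero almost everywhere, finitely many intervals $J$ cover all but an arbitrarily small part of $[1,2]$. Thus the fraction of epochs in the window with $d_3(t)\le\varepsilon_T$ tends to zero almost surely. By bounded convergence, this contradicts \eqref{eq:contra} and proves \eqref{eq:main}.

Finally, for every $\varepsilon>0$, the upper limit in \eqref{eq:main} is at least $\Prob(d_3(t)\to0)$. This probability is therefore zero. \hfill$\square$

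\section{Discussion}\label{sec:disc}

\textbf{Scope of the Example:} The payoffs in Table~\ref{tab:game} are tuned to the temperature, and no robustness to payoff changes is claimed. Some degeneracy is unavoidable, since the proof of Theorem~\ref{thm:logit} applies whenever all the auxiliary games encountered have finitely many Nash distributions. The distance in Theorem~\ref{thm:main} is measured to the Nash distributions at the given temperature.

\textbf{Role of Mixed Payoff Structures:} The states $\sZ_{kl}$ combine zero-sum and identical payoffs, which lets us set the two players' continuation payoffs independently. With turn-based control, one player's value can then vary along a direction that the potential does not see. The example uses this twice, at $\sS_j$ and at $\sC$. Whether the same failure can occur when all stage-payoffs and discount factors are identical remains open.

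\textbf{Other Step Sizes:} Theorem~\ref{thm:main} treats one pair of step sizes, for which the critical fluctuations and the payoff averages evolve on the same time scale. It would be interesting to determine all pairs of exponents for which \eqref{eq:main} can hold. Theorem~\ref{thm:equal} also leaves open whether rare excursions from the equilibrium set can persist under equal step sizes.

\section{Conclusion}\label{sec:conc}

The guarantee for epoch-based stochastic fictitious play cannot be extended to all admissible perturbations and all step sizes in Assumption~\ref{as:step}. This remains so if one asks only for convergence to the equilibrium set, in probability and on average over epochs. Under strongly connected and aperiodic transitions, two extensions do hold. Logit choice gives convergence to a point at every positive temperature. Equal step sizes $(k+1)^{-\kappa}$ with $1/2<\kappa<1$ give time-averaged convergence to the set for every admissible perturbation.

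\begin{thebibliography}{99}\small
\bibitem[Ax(1971)]{Ax71} J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.
\bibitem[Baudin and Laraki(2022)]{Baudin22} L. Baudin and R. Laraki. Smooth fictitious play in stochastic games with perturbed payoffs and unknown transitions. arXiv:2207.03109, 2022.
\bibitem[Bena\"im(1999)]{Benaim99} M. Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.
\bibitem[Bena\"im and Schreiber(2000)]{BS00} M. Bena\"im and S. J. Schreiber. Ergodic properties of weak asymptotic pseudotrajectories for semiflows. \emph{Journal of Dynamics and Differential Equations}, 12, 2000.
\bibitem[Dawson(1983)]{Dawson83} D. A. Dawson. Critical dynamics and fluctuations for a mean-field model of cooperative behavior. \emph{Journal of Statistical Physics}, 31, 1983.
\bibitem[Harsanyi(1973)]{Harsanyi73} J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. \emph{International Journal of Game Theory}, 2, 1973.
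\bibitem[Hofbauer and Hopkins(2005)]{Hofbauer05} J. Hofbauer and E. Hopkins. Learning in perturbed asymmetric games. \emph{Games and Economic Behavior}, 52, 2005.
\bibitem[Hofbauer and Sandholm(2002)]{Hofbauer02} J. Hofbauer and W. H. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica}, 70, 2002.
\bibitem[Jacod and Shiryaev(2003)]{JS03} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.
\bibitem[Leslie et~al.(2020)]{Leslie20} D. S. Leslie, S. Perkins, and Z. Xu. Best-response dynamics in zero-sum stochastic games. \emph{Journal of Economic Theory}, 189, 2020.
\bibitem[{\L}ojasiewicz(1965)]{Loj65} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.
\bibitem[McKelvey and Palfrey(1995)]{McKelvey95} R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior}, 10, 1995.
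\bibitem[Pemantle(1990)]{Pemantle90} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18, 1990.
\bibitem[Revuz and Yor(1999)]{RY99} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, 3rd edition, 1999.
\bibitem[Satpathy(2026)]{Satpathy26} A. Satpathy. Coarse learning in Markov decision problems. arXiv:2612.17088, 2026.
\bibitem[Sayin(2022)]{Sayin22} M. O. Sayin. On the global convergence of stochastic fictitious play in stochastic games with turn-based controllers. arXiv:2204.01382 (corrected version), 2022.
\bibitem[Sayin et~al.(2022a)]{SPO22} M. O. Sayin, F. Parise, and A. Ozdaglar. Fictitious play in zero-sum stochastic games. \emph{SIAM Journal on Control and Optimization}, 60, 2022.
\bibitem[Sayin et~al.(2022b)]{SZO22} M. O. Sayin, K. Zhang, and A. Ozdaglar. Fictitious play in Markov games with single controller. arXiv:2205.11389, 2022.
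\bibitem[Shapley(1953)]{Shapley53} L. S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.
\bibitem[Shapley(1964)]{Shapley64} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}. Princeton University Press, 1964.
\bibitem[Thieme(1994)]{Thieme94} H. R. Thieme. Asymptotically autonomous differential equations in the plane. \emph{Rocky Mountain Journal of Mathematics}, 24, 1994.
\bibitem[Zinkevich et~al.(2005)]{Zinkevich05} M. Zinkevich, A. Greenwald, and M. L. Littman. Cyclic equilibria in Markov games. In \emph{Advances in Neural Information Processing Systems}, 2005.
\end{thebibliography}

\end{document}
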